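# Stability and Lagrange Duality for Convex Problems with Infinitely Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A convex problem is stable when its optimal value is finite and decreases at most linearly along each ray of right-hand side perturbations. For finitely many constraints, this is Gale's criterion for strong Lagrange duality. We determine for which infinite index sets the criterion remains valid with finitely supported multipliers. If the constraints of a feasible problem span a space of countable dimension, or are semialgebraic functions of finitely many variables, then a single ray determines both the value and the solvability of the dual. No lower semicontinuity, even convexity or Slater condition is needed. For continuous problems with a metrizable index set $T$, the criterion is valid on $\mathbb R^n$ exactly when $T$ has Hurewicz's boundedness property. On an infinite-dimensional separable Banach space, it is valid exactly when $T$ has the Gerlits–Nagy property for countable covers. For Borel subsets of Polish spaces, these conditions mean that $T$ is $\sigma$-compact and countable, respectively. For $\aleph_1$ convex constraints on the real line, the validity of the criterion is independent of ZFC.

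**Keywords** Lagrange dual problem · Convex infinite programming · Regularity condition · Evenly convex function · Hurewicz property

**Mathematics Subject Classification** 90C25 · 90C34 · 90C46 · 52A35 · 54D20

## 1 Introduction

A convex optimization problem

$$\inf f(x)\quad\text{s.t.}\quad g_t(x)\le 0,\ t\in T, \tag{P}$$

is called *stable* iff its optimal value is finite and, for each $b\in\mathbb R^T$, replacing the right-hand sides by $\varepsilon b_t$ lowers that value by at most $O(\varepsilon)$. For finite $T$, Gale [1] and Rockafellar [2] showed that stability is equivalent to the existence of a Lagrange multiplier. For infinite-dimensional perturbations, the classical criterion requires an estimate that is uniform near the origin. In the product space $\mathbb R^T$, this amounts to knowing beforehand that finitely many constraints suffice.

For infinite $T$, strong duality with finitely supported multipliers has mostly been studied through closedness conditions in the dual space, for lower semicontinuous data [3–6]. Fajardo, Rodríguez and Vidal [7] relaxed lower semicontinuity to even convexity. They obtained two closedness-type conditions and an interior point condition in $\mathbb R^T$. The last one is confined to countable $T$, since otherwise $\mathbb R^T$ is not a Fréchet space. Their work raises two questions. Can the closedness of the data be dropped altogether? What restriction on the index set is really needed?

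There is a parallel question about the dual value. Karney [8] stated that, for semi-infinite problems, it is the limit of the optimal values under the uniform relaxation $g_t\le\varepsilon$. Goberna and Volle [9] showed that this fails even for linear problems. They identified that limit as the value of another dual, and they expressed the original dual value as a supremum over all relaxed finite subproblems. Hantoute, Kruger and López [10] close the gap under a Slater condition by allowing infinitely many nonzero multipliers. Here we keep the dual problem and choose the direction of relaxation.

We call a direction *exact* iff the optimal values along it determine both the dual value and its attainment (Definition 3.1). When there is one, Karney's formula holds after rescaling the constraints, and Gale's criterion is valid. Theorem 4.1 gives an exact direction for every feasible convex problem whose constraints span a space of countable dimension. In $\mathbb R^n$, it also gives one when the constraints are semialgebraic, or when they are upper semicontinuous in an index ranging over a metrizable space with Hurewicz's boundedness property. These results assume no closedness in the decision variable.

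Our main result, Theorem 5.1, characterizes the metrizable index sets for which Gale's criterion holds for all continuous problems on a given separable Banach space. The answer is Hurewicz's property [11] in finite dimension, and the Gerlits–Nagy property [12] for countable covers in infinite dimension. If all Banach spaces are allowed and $T$ carries no topology, then countability is exactly what is needed (Theorem 5.2).

Two special cases are close to known results. For countable $T$, only a diagonal argument is required, similar to the one used for positive functionals on $\mathbb R^{\mathbb N}$ in [13]. For compact $T$ and $X=\mathbb R^n$, the exactness of the constant direction is a form of the Helly-type reduction theorems of semi-infinite programming; see [14]. Our geometric tool, Lemma 4.1, applies to arbitrary families of convex cones. Its lexicographic construction is in the spirit of the theory of semispaces [15] and of the analysis of points at infinity in [16]. The link between Hurewicz's property and common rates of pointwise convergence is familiar in topology [17].

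Section 2 collects the tools that we use. In Sect. 3, the existence of an exact direction is reduced to an intersection problem for convex sets. Section 4 contains the duality theorem, and Sect. 5 its converses. In Sect. 6, we compare stability with earlier regularity conditions.

## 2 Preliminaries

Throughout, $X$ is a real vector space and $T$ is a non-empty set. Countable means at most countable. We denote by $\mathbb R^T_{++}$ the set of strictly positive functions on $T$, and by $\mathbb R^{(T)}_+$ the set of non-negative functions with finite support. We write $\lambda b:=\sum_t\lambda_tb_t$ and $a^+:=\max\{a,0\}$.

A *convex cone* is a non-empty set closed under addition and under multiplication by positive scalars. It need not contain the origin. For a non-empty convex set $C\subseteq\mathbb R^m$, we put $\widehat C:=\{\alpha(x,1):\alpha>0,\ x\in C\}$. A function is *evenly convex* (*e-convex*) iff its epigraph is an intersection of open halfspaces, and *semialgebraic* iff its epigraph is a semialgebraic set.

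**Lemma 2.1** ([18]) *Let $h_1,\dots,h_m$ be real-valued convex functions on a non-empty convex set $C$. If no point of $C$ makes all of them negative, then some convex combination of them is non-negative on $C$.*

**Definition 2.1** Let $T$ be a metrizable space.

- $T$ has property $(H)$ iff, for every sequence of continuous functions $u_j:T\to\mathbb R$, there exist $c_j\in\mathbb N$ such that each $t\in T$ satisfies $u_j(t)\le c_j$ for all but finitely many $j$.
- $T$ has property $(\gamma)$ iff, whenever $U_1,U_2,\dots$ are open sets and every finite subset of $T$ lies in one of them, there exist indices $n_k$ (repetitions allowed) such that each $t\in T$ belongs to $U_{n_k}$ for all but finitely many $k$.

For separable $T$, these are the properties of Hurewicz [11] and of Gerlits and Nagy [12]. We do not assume separability, so that an index set without structure can be treated as a discrete space.

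Recall that $\mathfrak b$ is the least cardinality of a subset of $\mathbb N^{\mathbb N}$ with no eventual upper bound. The cardinal $\mathfrak p$ is the least cardinality of a family of subsets of $\mathbb N$ whose finite intersections are infinite, but such that no infinite set is contained, up to a finite set, in every member. Both equal $\aleph_1$ under the continuum hypothesis. Both exceed $\aleph_1$ under Martin's axiom with $2^{\aleph_0}>\aleph_1$; see [19]. The following facts are standard.

**Lemma 2.2** *Let $T$ be metrizable.*

(i) *If $T$ is $\sigma$-compact, then it has $(H)$. If $T$ is countable, then it has $(\gamma)$.*

(ii) *Both converses hold if $T$ is a Borel subset of a Polish space.*

(iii) *If $T$ is discrete, then $(H)$ is equivalent to $|T|<\mathfrak b$, and $(\gamma)$ is equivalent to $|T|<\mathfrak p$.*

*Proof* (i) Exhaust $T$ by increasing compact sets $T_j$ and take $c_j\ge\max_{T_j}u_j$. In the countable case, let $U_{n_k}$ contain the first $k$ points.

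(ii) If $T$ is not $\sigma$-compact, then it contains a relatively closed copy of $\mathbb N^{\mathbb N}$, by Hurewicz's theorem [20, Th. 21.18] applied in a metrizable compactification. Continuous extensions of the coordinate functions violate $(H)$. If $T$ is uncountable, then it contains a Cantor set $C$ [20, Th. 13.6]. The sets $U\cup(T\setminus C)$, with $U$ clopen in $C$ of coin-tossing measure at most $1/2$, violate $(\gamma)$ by Fatou's lemma.

(iii) Apply the definitions of $\mathfrak b$ and $\mathfrak p$ to the sequences $(u_j(t))_j$ and to the sets $\{n:t\in U_n\}$, for $t\in T$. □

## 3 Lagrange Dual Problem along a Ray

In $(P)$, the functions $f,g_t:X\to\mathbb R\cup\{+\infty\}$ are proper and convex. We put

$$A:=\{x\in X:g_t(x)\le0,\ t\in T\},\qquad \Delta:=\operatorname{dom}f\cap\bigcap_{t\in T}\operatorname{dom}g_t.$$

Every problem is assumed to be *feasible*, that is, $A\cap\operatorname{dom}f\ne\emptyset$. The value function

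$$p(b):=\inf\{f(x):g_t(x)\le b_t,\ t\in T\},\qquad b\in\mathbb R^T,$$

is convex and non-increasing, and $p(0)=v(P)<+\infty$. Both its Fenchel conjugate and its c-conjugate [7, Sect. 3] lead to the dual problem

$$\sup\ q(\lambda):=\inf_{x\in\Delta}\{f(x)+\lambda g(x)\}\quad\text{s.t.}\quad\lambda\in\mathbb R_+^{(T)}. \tag{$D_L$}$$

If the constraints are finite on $\operatorname{dom}f$, then the infimum can be taken over $X$, and $(D_L)$ is the usual Haar dual. Otherwise, the restriction to $\Delta$ matters; see [9, Ex. 1.1]. *Strong duality* means that $v(P)=v(D_L)$ and that $(D_L)$ is solvable.

We compare the lower bounds certified by multipliers with those visible along a direction $b\in\mathbb R^T_{++}$:

$$B:=\{\rho\in\mathbb R: q(\lambda)\ge\rho\text{ for some }\lambda\in\mathbb R^{(T)}_+\},$$

$$B_b:=\{\rho\in\mathbb R:\text{there is }M>0\text{ with }p(\varepsilon b)\ge\rho-M\varepsilon\text{ for all }\varepsilon>0\}.$$

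Since $p(\varepsilon b)\ge q(\lambda)-\varepsilon\lambda b$, we always have $B\subseteq B_b$.

Suppose that $v(P)$ is finite. Then strong duality means that $v(P)\in B$. Since $p$ is convex and non-increasing, and every element of $\mathbb R^T$ has a strictly positive majorant, stability means that $v(P)\in B_b$ for all $b\in\mathbb R^T_{++}$. In particular, strong duality implies stability.

**Definition 3.1** A direction $b\in\mathbb R^T_{++}$ is *exact* for $(P)$ iff $B_b=B$.

**Proposition 3.1** *Let $b$ be exact for $(P)$. Then,*

(a) $v(D_L)=\lim_{\varepsilon\downarrow0}p(\varepsilon b)$.

(b) *If $v(D_L)$ is finite, then $(D_L)$ is solvable if and only if $v(D_L)-p(\varepsilon b)=O(\varepsilon)$ as $\varepsilon\downarrow0$.*

(c) *If $v(P)$ is finite, then strong duality, stability, and the single estimate $v(P)-p(\varepsilon b)=O(\varepsilon)$ are equivalent.*

*Proof* The function $\varepsilon\mapsto p(\varepsilon b)$ is convex, non-increasing and bounded above on $]0,+\infty[$. Either it is identically $-\infty$, and then $B_b=\emptyset$, or it is finite. In the second case, a supporting line at any $\varepsilon_0>0$ shows that $p(\varepsilon_0b)\in B_b$. No element of $B_b$ exceeds the limit at $0$, so in both cases

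$$\lim_{\varepsilon\downarrow0}p(\varepsilon b)=\sup B_b=\sup B=v(D_L).$$

By convexity, the estimates in (b) and (c) say that $v(D_L)\in B_b$ and $v(P)\in B_b$, respectively. Both statements now follow from $B_b=B$. □

For real $s\ge1$, define

$$r(s):=\begin{cases}-s,&\text{if }B=\emptyset,\\ v(D_L),&\text{if }B\neq\emptyset\text{ and }v(D_L)\notin B,\\ v(D_L)+1/s,&\text{if }v(D_L)\in B.\end{cases}$$

The function $r$ is non-increasing and takes no value in $B$. Moreover, a real number that is smaller than $r(j)$ for all large $j\in\mathbb N$ belongs to $B$. We shall work with the convex sets

$$C_{t,s}:=\{x\in\Delta: f(x)+s\,g_t^+(x)<r(s)\},$$

which decrease as $s$ increases.

**Lemma 3.1** *If $f+s\max_{t\in F}g_t^+\ge\rho$ on $\Delta$, for some $s>0$, $\rho\in\mathbb R$ and non-empty finite $F\subseteq T$, then $\rho\in B$. Consequently, the sets $C_{t,s}$ have the finite intersection property.*

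*Proof* Lemma 2.1, applied to $f-\rho$ and to $f+sg_t-\rho$ for $t\in F$, gives $\lambda\in\mathbb R_+^{(T)}$ with $q(\lambda)\ge\rho$. Since $r(s)\notin B$, it follows that $\bigcap_{t\in F}C_{t,s}\ne\emptyset$. □

We say that a sequence $(x_j)$ in $\Delta$ is *selecting* iff, for each $t\in T$, one has $x_j\in C_{t,j}$ for all but finitely many $j$.

**Proposition 3.2** *$(P)$ has an exact direction if and only if it has a selecting sequence.*

*Proof* Let $(x_j)$ be selecting. There is $j_0$ such that $\varepsilon_j:=(r(j)-f(x_j))/j>0$ for $j\ge j_0$. For each $t$, we have $g_t(x_j)<\varepsilon_j$ for all large $j$. Hence

$$b_t:=\max\Big\{1,\ \sup_{j\ge j_0}\frac{g_t(x_j)}{\varepsilon_j}\Big\} \tag{1}$$

is finite, and $p(\varepsilon_jb)\le f(x_j)=r(j)-j\varepsilon_j$ for $j\ge j_0$. If $\rho\in B_b$ with constant $M$, then

$$\rho\le r(j)-(j-M)\varepsilon_j<r(j)$$

for all large $j$. Thus $\rho\in B$, and $b$ is exact.

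Conversely, let $b$ be exact. As $r(j)\notin B_b$, there exist $\varepsilon>0$ and $x_j\in\Delta$ with $f(x_j)+j^2\varepsilon<r(j)$ and $g_t(x_j)\le\varepsilon b_t$ for all $t$. Then $x_j\in C_{t,j}$ whenever $j\ge b_t$. □

*Example 3.1* Consider the problem in [9, Ex. 1.2], where $X=\mathbb R^2$, $T=\mathbb N$, $f(x)=x_2$, and

$$g_1(x)=x_1,\qquad g_2(x)=-x_2-1,\qquad g_t(x)=x_1/t-x_2\quad(t\ge3).$$

Here $v(P)=0$, and $(D_L)$ is solvable with value $-1$. The direction $b\equiv1$ is not exact, because $p(\varepsilon b)=-\varepsilon$. For $b_t=t$ and $0<\varepsilon\le1/2$, the point $(-1/\varepsilon,-1-2\varepsilon)$ solves the relaxed problem. So $p(\varepsilon b)=-1-2\varepsilon$, and this direction is exact.

## 4 A Strong Duality Theorem without Closedness Assumptions

Our task is to pass from the finite intersection property to a selecting sequence. We first do so with no assumption on $X$.

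**Proposition 4.1** *If the restrictions $g_t|_\Delta$, $t\in T$, span a vector space $V$ of countable dimension, then $(P)$ has an exact direction.*

*Proof* The set

$$N:=\{h\in V:\ f+h\ge r(j)\text{ on }\Delta,\text{ for some }j\in\mathbb N\}$$

is an increasing union of convex sets, and it contains no function $\lambda g$ with $\lambda\in\mathbb R_+^{(T)}$. By Zorn's lemma, there is a maximal convex cone $Z\subseteq V$ that contains all these functions and misses $N$.

We have $Z\cup(-Z)=V$. Indeed, if $h,-h\notin Z$, then maximality gives $z,z'\in Z$ and $s,s'>0$ with $z+sh\in N$ and $z'-s'h\in N$. A convex combination of these two points lies in $Z\cap N$, which is impossible.

Next, $Z$ is generated, as a cone, by countably many vectors. It is enough to prove this for $Z\cap E$, where $E\subseteq V$ is a finite-dimensional subspace. We use induction on $\dim E$, the case $Z\cap E=E$ being clear. Otherwise, $Z\cap E$ lies in a closed halfspace $\{\ell\ge0\}$ of $E$. It then contains $\{\ell>0\}$, because $Z\cup(-Z)=V$. This open halfspace is generated by any countable dense subset of it, and the induction hypothesis applies to $Z\cap\ker\ell$.

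Let $h_1,h_2,\dots$ generate $Z$. Fix $j$ and consider the polytope

$$Q_j:=\Big\{\sum_{i=1}^js_ih_i:\ 0\le s_i\le j^2\Big\}\subseteq Z.$$

For every $h\in Q_j$, there is $y\in\Delta$ with $(f+h)(y)<r(j)$. By compactness, there exist $y_1,\dots,y_m\in\Delta$ such that

$$\rho:=\max_{h\in Q_j}\min_{l\le m}\,(f+h)(y_l)<r(j).$$

Apply Lemma 2.1 on $Q_j$ to the affine functions $h\mapsto\rho-(f+h)(y_l)$. We obtain convex coefficients $\theta_l$ with $\sum_l\theta_l(f+h)(y_l)\le\rho$ for all $h\in Q_j$. Put $x_j:=\sum_l\theta_ly_l$.

For a given $t$ and all large $j$, both $0$ and $jg_t$ belong to $Q_j$. By convexity, $f(x_j)\le\rho$ and $f(x_j)+jg_t(x_j)\le\rho$. Hence $(x_j)$ is selecting, and Proposition 3.2 applies. □

In finite dimension, we use the following substitute for Helly's theorem. It places no restriction on the size of the family, and its members need not be closed.

**Lemma 4.1** *Let $\mathcal K$ be a non-empty family of convex cones in $\mathbb R^m$ with the finite intersection property. Then there exist orthonormal vectors $e_1,\dots,e_d$ with the following property. Put $E_i:=\operatorname{span}\{e_1,\dots,e_i\}$ and $E_0:=\{0\}$. For $K\in\mathcal K$, let $K^d$ be the interior of $K\cap E_d$ in $E_d$, and let $K^i$ be the orthogonal projection of $K^d$ onto $E_i$. Then $K^0=\{0\}$ and, for $1\le i\le d$ and $z\in K^{i-1}$, the set*

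$$\{s\in\mathbb R: z+se_i\in K^i\}$$

*is a non-empty interval that is unbounded above.*

*In particular, for each $K\in\mathcal K$, one has $\sum_is_ie_i\in K$ whenever $s_1,\dots,s_d$ are chosen in this order, each one large enough in terms of $K$ and its predecessors.*

*Proof* We may assume that $\mathcal K$ is closed under finite intersections. Choose $K_0\in\mathcal K$ whose linear span has the least dimension $d$, and call this span $E_d$. For each $K\in\mathcal K$, the convex cone $K\cap K_0$ spans $E_d$, so it has interior points in $E_d$. Thus the sets $K^d$ are non-empty open convex cones in $E_d$, and they are directed downward by inclusion.

We construct $e_d,e_{d-1},\dots,e_1$ successively. Suppose that the subspace $E_i$, of dimension $i\ge1$, has been defined. The projections $K^i$ are non-empty open convex cones in $E_i$, again directed downward. By the compactness of the unit sphere, there is a unit vector $e_i\in\bigcap_{K}\operatorname{cl}K^i$. Put $E_{i-1}:=E_i\cap e_i^\perp$.

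If $z\in K^{i-1}$, then $z+se_i\in K^i$ for some $s$, because $K^{i-1}$ is the projection of $K^i$. Since $K^i$ is an open convex cone, $K^i+\operatorname{cl}K^i\subseteq K^i$. Hence the same inclusion holds for all larger $s$. □

**Proposition 4.2** *If $X=\mathbb R^n$ and every $g_t$ is semialgebraic, then $(P)$ has an exact direction.*

Note that $f$ need not be semialgebraic, and that nothing is assumed about the dependence on $t$.

*Proof* Consider the convex sets

$$\Gamma:=\{(x,y)\in\Delta\times\mathbb R: f(x)\le y\},\qquad \Gamma_{t,s}:=\{(x,y)\in\mathbb R^n\times\mathbb R: y+sg_t^+(x)<r(s)\}.$$

By Lemma 3.1, the family formed by $\widehat\Gamma$ and all the cones $\widehat\Gamma_{t,s}$ has the finite intersection property. Let $e_1,\dots,e_d$ be given by Lemma 4.1. For $a\ge1$, put

$$R_a:=\{(s_0,\dots,s_d): s_0\ge a,\ s_i\ge\exp(s_{i-1})\text{ for }1\le i\le d\}.$$

For each $j\in\mathbb N$, that lemma provides a point of $R_j$ with $s_0=j$ and $z_j:=\sum_{i\ge1}s_ie_i\in\widehat\Gamma$. Write $z_j=\alpha_j(x_j,y_j,1)$, so that $x_j\in\Delta$ and $f(x_j)\le y_j$.

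Fix $t\in T$. Since $g_t$ and $r$ are semialgebraic, so is

$$S:=\Big\{(s_0,\dots,s_d): s_0\ge1,\ \sum_{i\ge1}s_ie_i\in\widehat\Gamma_{t,s_0}\Big\}.$$

Membership in $S$ is therefore decided by the signs of finitely many nonzero polynomials. Order monomials lexicographically, with $s_d$ as the most significant variable. The quotient of a monomial by a larger one tends to $0$ uniformly on $R_a$ as $a\to+\infty$. Thus, for some $a$, all these polynomials have constant sign on $R_a$, and $R_a$ is either contained in $S$ or disjoint from it.

Lemma 4.1, used for the cone $\widehat\Gamma_{t,a}$, shows that $R_a$ meets $S$. Hence $R_a\subseteq S$. For $j\ge a$, we get $z_j\in\widehat\Gamma_{t,j}$, and so $x_j\in C_{t,j}$. The sequence $(x_j)$ is selecting. □

**Proposition 4.3** *Let $X=\mathbb R^n$, let $T$ be metrizable with property $(H)$, and let $t\mapsto g_t(x)$ be upper semicontinuous for each $x\in\Delta$. Then $(P)$ has an exact direction. If $T$ is compact, then $b\equiv1$ is exact.*

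*Proof* Apply Lemma 4.1 to the cones $K_{t,j}:=\widehat C_{t,j}$, for $t\in T$ and $j\in\mathbb N$. Let $\Omega$ be the interior of $\widehat\Delta\cap E_d$ in $E_d$. The function

$$\alpha(x,1)\mapsto\alpha\big(f(x)+jg_t^+(x)-r(j)\big)$$

is finite and convex on $\widehat\Delta$, hence continuous on $\Omega$. It follows that $K^d_{t,j}=\Omega\cap K_{t,j}$. By upper semicontinuity in $t$, the set $\{t:z\in K_{t,j}^d\}$ is open for each $z\in E_d$. For $z\in E_i$, the set $\{t:z\in K^i_{t,j}\}$ is a union of sets of this kind, so it is open too.

We prove the following claim by induction on $i=0,\dots,d$. There exist points $z_j\in E_i$ and closed sets $T_1\subseteq T_2\subseteq\cdots$, with union $T$, such that

$$z_j\in K^i_{t,j}\quad\text{for all }j\in\mathbb N\text{ and }t\in T_j. \tag{2}$$

For $i=0$, take $z_j=0$ and $T_j=T$. Suppose that the claim holds for $i-1$. By Lemma 4.1, for each $j$, the open sets

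$$V_{j,k}:=(T\setminus T_j)\cup\{t: z_j+ke_i\in K^i_{t,j}\},\qquad k\in\mathbb N,$$

increase with $k$ and cover $T$. Let $(\psi_{j,k})_k$ be a locally finite partition of unity subordinate to this cover, and put $u_j:=\sum_kk\,\psi_{j,k}$. This function is continuous. If $u_j(t)\le k$, then $\psi_{j,k'}(t)>0$ for some $k'\le k$, and so $t\in V_{j,k}$.

Let $c_j$ be the integers that $(H)$ provides for $(u_j)$. Define

$$z_j':=z_j+c_je_i,\qquad T_j':=\{t\in T_j: u_l(t)\le c_l\text{ for all }l\ge j\}.$$

The sets $T_j'$ are closed, increase, and cover $T$. Since $T'_j\subseteq T_j\cap V_{j,c_j}$, the new points and sets satisfy (2). This proves the claim.

For $i=d$ and all large $j$, the set $T_j$ is non-empty. Then $z_j=\alpha_j(x_j,1)$, with $x_j\in C_{t,j}$ for all $t\in T_j$. This gives a selecting sequence.

If $T$ is compact, then at each step we can choose $c_j$ with $V_{j,c_j}=T$ and keep $T_j=T$. We obtain $x_j\in C_{t,j}$ for all $t$ and $j$, and (1) gives $b\equiv1$. □

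The diagonal argument in the next proof is due to Gerlits and Nagy [12].

**Proposition 4.4** *Let $X$ be a separable normed space, and let $f$ and every $g_t$ be real-valued and continuous. If $T$ is metrizable with property $(\gamma)$ and $t\mapsto g_t(x)$ is upper semicontinuous for each $x$, then $(P)$ has an exact direction.*

*Proof* By Proposition 4.1, we may assume that $T$ contains distinct points $t_1,t_2,\dots$. Let $(y_m)$ be dense in $X$, and consider the open sets

$$U_{j,m}:=\{t\in T\setminus\{t_j\}: y_m\in C_{t,j}\}.$$

Given a non-empty finite $F\subseteq T$, choose $j$ with $t_j\notin F$. The set $\bigcap_{t\in F}C_{t,j}$ is open and non-empty, so $F\subseteq U_{j,m}$ for some $m$.

By $(\gamma)$, there are pairs $(j_k,m_k)$ such that each $t$ belongs to $U_{j_k,m_k}$ for all large $k$. Since $t_j\notin U_{j,m}$, we have $j_k\to\infty$. Passing to a subsequence, we may assume that $j_k\ge k$. Then $C_{t,j_k}\subseteq C_{t,k}$, and $(y_{m_k})_k$ is selecting. □

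Together with Proposition 3.1, these results give the duality theorem.

**Theorem 4.1** *Let $(P)$ be a feasible convex problem satisfying one of the following conditions:*

(i) *The functions $g_t|_\Delta$ span a space of countable dimension.*

(ii) *$X=\mathbb R^n$, and every $g_t$ is semialgebraic.*

(iii) *$X=\mathbb R^n$, $T$ is metrizable with $(H)$, and $t\mapsto g_t(x)$ is upper semicontinuous for each $x\in\Delta$.*

(iv) *$X$ is a separable normed space, $f$ and every $g_t$ are real-valued and continuous, $T$ is metrizable with $(\gamma)$, and $t\mapsto g_t(x)$ is upper semicontinuous for each $x$.*

*Then $(P)$ has an exact direction, and*

$$v(D_L)=\min_{b\in\mathbb R^T_{++}}\ \lim_{\varepsilon\downarrow0}\ \inf\{f(x): g_t(x)\le\varepsilon b_t,\ t\in T\}.$$

*If $v(P)$ is finite, then strong duality holds if and only if $(P)$ is stable.*

In the usual semi-infinite setting, an exact direction can be written down from the constraints alone.

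**Corollary 4.1** *Let $X=\mathbb R^n$, let the metrizable space $T$ be the union of non-empty compact sets $T_1\subseteq T_2\subseteq\cdots$, and let $(t,x)\mapsto g_t(x)$ be real-valued and continuous. Put*

$$\beta_k:=k\big(1+\max\{g_t^+(x): t\in T_k,\ \|x\|\le k\}\big),\qquad b_t:=\min\{\beta_k: t\in T_k\}.$$

*Then $b$ is exact for every proper convex objective $f$ with $A\cap\operatorname{dom}f\neq\emptyset$.*

*Proof* Give $C(\mathbb R^n)$ the metrizable topology of locally uniform convergence. Each set $\mathcal G_k:=\{g_t^+/\beta_k:t\in T_k\}$ is compact, and its members are bounded by $1/k$ on the ball of radius $k$. Hence $\mathcal G:=\{0\}\cup\bigcup_k\mathcal G_k$ is compact.

Consider the problem of minimizing $f$ subject to $h\le0$, $h\in\mathcal G$. When all its right-hand sides are replaced by $\varepsilon>0$, its value is $p(\varepsilon b)$. Let $\rho\in B_b$. By the compact case of Proposition 4.3, there is $\mu\in\mathbb R^{(T)}_+$ with $f+\sum_t\mu_tg_t^+\ge\rho$ on $\Delta$. Lemma 3.1 then gives $\rho\in B$. □

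## 5 Characterizing the Index Sets

We now show that $(H)$ and $(\gamma)$ are necessary. For normed $X$ and metrizable $T$, we call $(P)$ *continuous* iff $f$ and $(t,x)\mapsto g_t(x)$ are real-valued and continuous. The data of such a problem are, in particular, e-convex. Given $b\in\mathbb R^T_{++}$, we write $T_k(b):=\{t:b_t\le k\}$. These sets increase and cover $T$.

**Proposition 5.1** *Let $T$ be metrizable without property $(H)$. For every $n\ge1$, there is a stable continuous problem on $\mathbb R^n$, indexed by $T$, for which strong duality fails. If $n\ge2$, it can be chosen with $v(P)=0$ and $v(D_L)=-\infty$.*

*Proof* Let $(u_j)$ violate $(H)$. Replacing $u_j$ by $1+|u_j|$, we may assume that $u_j\ge1$. Then

$$\text{for each }b\in\mathbb R^T_{++},\text{ there is }k\text{ such that }u_k\text{ is unbounded on }T_k(b). \tag{3}$$

Otherwise, integer bounds $c_k$ for $u_k$ on $T_k(b)$ would be as required in $(H)$.

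On $\mathbb R^2$, define

$$f(x,y):=-x,\qquad g_t(x,y):=\sum_{j=1}^\infty2^{-j}\Big(x-\frac{y}{u_j(t)}\Big)^+. \tag{4}$$

The series converges uniformly for $t\in T$ and bounded $(x,y)$. So the problem is convex and continuous, and the origin is feasible.

Let $b$ and $k$ be as in (3), let $\varepsilon\ge0$, and suppose that $g_t(x,y)\le\varepsilon b_t$ for all $t$. Then $x-y/u_k(t)\le2^kk\varepsilon$ on $T_k(b)$, whence $x\le2^kk\varepsilon$. Thus $p(\varepsilon b)\ge-2^kk\varepsilon$, so $v(P)=0$ and $(P)$ is stable.

For fixed $t$ and $x$, dominated convergence gives $g_t(x,y)\to0$ as $y\to+\infty$. Hence $q(\lambda)\le-x$ for all $\lambda\in\mathbb R^{(T)}_+$ and all $x$, and $v(D_L)=-\infty$. For $n>2$, add variables on which the data do not depend.

For $n=1$, fix $y=1$ in (4). The point $x=0$ is feasible, and the same estimate shows that the problem is stable with value $0$. By dominated convergence, $g_t(x,1)/x\to0$ as $x\downarrow0$. So $-x+\lambda g(x,1)<0$ for small $x>0$, and $q(\lambda)<0$ for every $\lambda$. □

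*Example 5.1* Let $(a_j)$ enumerate the rationals in $[0,1]$, and let $T$ be the set of irrationals in $[0,1]$. For any $c_j\in\mathbb N$, the points $t\in[0,1]$ with $|t-a_j|<1/c_j$ for infinitely many $j$ form a dense $G_\delta$ set, which meets $T$. Hence the functions $u_j(t)=1/|t-a_j|$ violate $(H)$, and

$$\inf\,(-x)\quad\text{s.t.}\quad\sum_{j=1}^\infty2^{-j}\big(x-|t-a_j|\,y\big)^+\le0,\quad t\in T,$$

is a stable problem with an infinite duality gap.

*Remark 5.1* If $n\ge3$, a Slater condition does not remove the need for $(H)$. With $g_t$ as in (4), let $u$ be an unbounded member of $(u_j)$. Minimize $-w$ subject to

$$\tilde g_t(x,y,w):=w+\max\{g_t(x,1)-y,\ y-x/u(t)\}\le0,\quad t\in T.$$

The origin is feasible, and $\tilde g_t(0,0,-1)=-1$ for all $t$.

Given $b$, take $k$ as in (3) and $t'$ with $u(t')\ge2^k$. If $\tilde g_t\le\varepsilon b_t$ for all $t$, then

$$w+2^{-k}x^+-y\le k\varepsilon\qquad\text{and}\qquad w+y-2^{-k}x^+\le b_{t'}\varepsilon.$$

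Adding these inequalities shows that the problem is stable with value $0$.

For a non-empty finite $F\subseteq T$ and small $x>0$, we can choose $y$ with $\max_{t\in F}g_t(x,1)<y<\min_{t\in F}x/u(t)$. The constraints indexed by $F$ then hold with some $w>0$. Hence strong duality fails.

**Proposition 5.2** *Let $T$ be metrizable without property $(\gamma)$, and let $X$ be an infinite-dimensional Banach space. Then there is a stable continuous problem on $X$, indexed by $T$, with $v(P)=0$ and $v(D_L)=-\infty$. It can be chosen so that all the constraint functions equal $-1$ at one point.*

*Proof* Let $(U_n)$ violate $(\gamma)$. No $U_n$ equals $T$. The functions $(1-m\operatorname{dist}(\cdot,T\setminus U_n))^+$, $m\in\mathbb N$, equal $1$ outside $U_n$, and they vanish on a given finite subset of $U_n$ when $m$ is large. After repeating and relabelling the sets $U_n$, we therefore have continuous functions $\varphi_n:T\to[0,1]$ such that $\varphi_n=1$ outside $U_n$, and such that on each finite subset of $T$ some $\varphi_n$ vanishes.

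Take a biorthogonal system $(e_n,e_n^*)_{n\ge0}$ in $X\times X^*$ with $\|e_n^*\|=1$, and write $x_n:=\langle x,e_n^*\rangle$. Define

$$f(x):=x_0-\sum_{n\ge1}4^{-n}x_n,\qquad g_t(x):=\sum_{n\ge1}2^{-n}\varphi_n(t)|x_n|-x_0.$$

This is a continuous problem, the origin is feasible, and $g_t(e_0)=-1$ for all $t$. Given $\lambda$, choose $n$ such that $\varphi_n$ vanishes on its support. Then $f(se_n)+\lambda g(se_n)=-4^{-n}s$ for all $s>0$, so $v(D_L)=-\infty$.

It remains to show that $0\in B_b$ for every $b\in\mathbb R^T_{++}$, since this gives both $v(P)=0$ and stability. Suppose that $0\notin B_b$. For each $k$, there exist $\varepsilon>0$ and $x\in X$ with $f(x)<-k\varepsilon$ and $g_t(x)\le\varepsilon b_t$ for all $t$. Let $n_k$ maximize $2^{-n}|x_n|$ over $n\ge1$. For $t\in T_k(b)$, we have $f(x)+g_t(x)<0$, and hence

$$2^{-n_k}\varphi_{n_k}(t)|x_{n_k}|<\sum_{n\ge1}4^{-n}x_n\le2^{-n_k}|x_{n_k}|.$$

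Thus $\varphi_{n_k}(t)<1$, so $T_k(b)\subseteq U_{n_k}$ for every $k$. This contradicts the choice of $(U_n)$. □

We can now state the main result.

**Theorem 5.1** *Let $X\ne\{0\}$ be a separable Banach space and let $T$ be a metrizable space. The following statements are equivalent:*

(a) *Every feasible continuous convex problem on $X$, indexed by $T$, has an exact direction.*

(b) *Strong duality holds for every stable continuous convex problem on $X$, indexed by $T$.*

(c) *Either $\dim X<\infty$ and $T$ has $(H)$, or $\dim X=\infty$ and $T$ has $(\gamma)$.*

*Proof* Proposition 3.1 shows that (a) implies (b). Propositions 5.1 and 5.2 show that (b) implies (c). Finally, (c) implies (a) by Theorem 4.1. □

By Lemma 2.2, the theorem takes the following concrete form.

**Corollary 5.1** *For the index sets below, statements* (a) *and* (b) *of Theorem 5.1 hold exactly under the indicated condition.*

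| Index set | $1\le\dim X<\infty$ | $\dim X=\infty$ |
|---|---|---|
| Borel subset of a Polish space | $T$ is $\sigma$-compact | $T$ is countable |
| Discrete space | $\operatorname{card}T<\mathfrak b$ | $\operatorname{card}T<\mathfrak p$ |

*In particular, the following statement is independent of ZFC: strong duality holds for every stable problem on $\mathbb R$ with real-valued convex data and $\aleph_1$ constraints.*

Without separability, the boundary is countability.

**Theorem 5.2** *A set $T$ is countable if and only if strong duality holds for every stable convex problem indexed by $T$. The equivalence remains true if only problems with continuous real-valued data on Banach spaces are considered.*

*Proof* If $T$ is countable, then Theorem 4.1(i) applies. Let $T$ be uncountable, and let $\mathcal F$ be the family of its finite subsets. On $X=\ell_1(\mathcal F)$, define

$$f(x):=-\sum_{F\in\mathcal F}x_F,\qquad g_t(x):=\sum_{F\not\ni t}|x_F|.$$

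The origin is feasible. Given $b\in\mathbb R^T_{++}$, some $T_k(b)$ is uncountable. Each $x$ has countable support, so $g_t(x)=\|x\|$ for some $t\in T_k(b)$. Hence $p(\varepsilon b)\ge-k\varepsilon$ for $\varepsilon\ge0$, and the problem is stable with value $0$.

If $F$ is the support of $\lambda$, then $\lambda g$ vanishes on the line spanned by the unit vector $e_F$, and $f$ is unbounded below on that line. Thus $v(D_L)=-\infty$. □

## 6 Comparing Regularity Conditions

In this section, $X$ is a separated locally convex space. For problems with finite value, every sufficient condition for strong duality implies stability. So stability is the weakest regularity condition in the four settings of Theorem 4.1.

That theorem also gives a primal description of the closed cone constraint qualification, or Farkas–Minkowski property, studied in [3–5].

**Corollary 6.1** *Let every $g_t$ be real-valued, continuous and convex, and let $A\neq\emptyset$. Suppose that one of the conditions of Theorem 4.1 holds with $f=0$. Then $\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(\lambda g)^*$ is weak$^*$ closed if and only if*

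$$\sup\{\langle x,x^*\rangle: g_t(x)\le\varepsilon b_t,\ t\in T\}=\sup_{x\in A}\langle x,x^*\rangle+O(\varepsilon)\quad\text{as }\varepsilon\downarrow0,$$

*for every $b\in\mathbb R^T_{++}$ and every $x^*\in X^*$ that is bounded above on $A$. In the setting of Corollary 4.1, it suffices to test the direction given there.*

*Proof* The union is convex, and the indicator function of $A$ is $\delta_A=\sup_\lambda\lambda g$. Hence the weak$^*$ closure of the union is $\operatorname{epi}\delta_A^*$. So the union is closed exactly when strong duality holds for every objective $f=-x^*$ with finite optimal value. Now apply Theorem 4.1, or Corollary 4.1 and Proposition 3.1. □

We finally turn to the conditions of [7]. For a proper function $h$, the c-conjugate $h^c(x^*,y^*,\alpha)$ equals $h^*(x^*)$ if $\langle x,y^*\rangle<\alpha$ on $\operatorname{dom}h$, and $+\infty$ otherwise. Condition $(C1_L)$ of [7] includes

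$$\operatorname{epi}\delta_A^c=\bigcup_{\lambda\in\mathbb R_+^{(T)}}\operatorname{epi}(\lambda g)^c. \tag{ECCQ}$$

Condition $(C4_L)$ requires the cone generated by $\operatorname{dom}p=g(\Delta)+\mathbb R^T_+$ to be a closed linear subspace. Both requirements are much more restrictive than stability.

**Proposition 6.1** *Let $(P)$ be feasible, and let every $g_t$ be proper and e-convex.*

(a) *If (ECCQ) holds, then $A=\bigcap_t\operatorname{dom}g_t$. For real-valued constraints, this means that $A=X$.*

(b) *If $X$ is normed and $(C4_L)$ holds, then $T$ is finite.*

*Proof* (a) Suppose that $x_0\in\bigcap_t\operatorname{dom}g_t$ and $x_0\notin A$. Since $A$ is an intersection of open halfspaces, there is $y^*\in X^*$ with $\langle x,y^*\rangle<\alpha:=\langle x_0,y^*\rangle$ on $A$. Then $\delta_A^c(0,y^*,\alpha)=0$, whereas $(\lambda g)^c(0,y^*,\alpha)=+\infty$ for every $\lambda$. So (ECCQ) fails.

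(b) As $\mathbb R^T_+\subseteq\operatorname{dom}p$, the subspace in $(C4_L)$ is $\mathbb R^T$. Thus, for every $b\in\mathbb R^T$, there exist $\varepsilon>0$ and $x\in X$ with $g_t(x)\le\varepsilon b_t$ for all $t$.

By [7, Lemma 2.1], each $g_t$ has a continuous affine minorant. So $g_t(x)\ge-c_t(1+\|x\|)$ on $X$, for some $c_t>0$. If $t_1,t_2,\dots$ were distinct indices, then the choice $b_{t_i}=-ic_{t_i}$ would give $\varepsilon i\le1+\|x\|$ for all $i$, which is impossible. □

In particular, $(C4_L)$ does not hold in [7, Ex. 5.3], where $X=\mathbb R^2$ and $T$ is infinite, contrary to what is stated there.

The remaining condition, $(C5_L)$, yields strong duality for every continuous linear perturbation of the objective, by [7, Rem. 5.1]. It is also strictly stronger than stability. Indeed, on $\mathbb R$, the problem with objective $0$ and constraint $x^2\le0$ is stable, but it has no multiplier when the objective is replaced by $x$.

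## 7 Conclusions

Under any of the four hypotheses of Theorem 4.1, the value and the solvability of the Lagrange dual of a feasible convex problem can be read from one ray of perturbations. Gale's stability condition is then necessary and sufficient for strong duality whenever the primal value is finite. Three of these hypotheses require neither lower semicontinuity nor even convexity of the data.

For continuous problems on separable Banach spaces, we have characterized the metrizable index sets for which this criterion is valid. The countability assumption, which enters [7] for reasons of metrizability, is the exact limit of the criterion when all Banach spaces are allowed and the index set carries no topology. In finite dimension, its place is taken by Hurewicz's property.
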